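\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\od}{\operatorname{od}}
\newcommand{\Rm}{\mathcal R_{\max}}
\newcommand{\ii}{\mathrm i}

\title{Global Eradication Is Undecidable in the Networked SIS Epidemic--Opinion Model with Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the infection dies out from every initial condition in the networked susceptible--infected--susceptible (SIS) model with signed opinions and higher-order interactions. We prove that no algorithm decides this, even for a fixed number of communities, rational parameters, and a locally stable healthy state. More precisely, as one contact rate increases, the set of rates at which the infection can survive may be any effectively closed set, such as a Cantor set. If the pairwise reproduction number is below one and a neutral opinion may take either sign, no other sets occur. The proof realizes any rational polynomial flow near a compact set, up to a change of time, on an attracting invariant manifold of the model. It also gives an open set of parameters for which the infection persists although every equilibrium is healthy. The networks used for undecidability are large and directed, and have a disconnected opinion graph, as the model allows.
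\end{abstract}

\section{Introduction}

The central question about an epidemic model is where its threshold lies. For the pairwise networked SIS model, the answer is a spectral radius \cite{ly}. When that model is coupled with cooperative and antagonistic opinions, eradication is still guaranteed if the worst-case reproduction number $\Rm$ is at most one \cite{she}. Higher-order transmission removes this guarantee, because a stable healthy state can coexist with an endemic one \cite{iacopini,cvb}. Samadi, Caiza, Gracy, and Par\'e \cite{source} combined the two mechanisms in the HOI-SIOS model. They proved local stability for $\Rm<1$, global eradication under a stronger spectral condition, and conditions for bistability on a synchronous set. Their results leave open which networks with $\Rm<1$ actually eradicate the disease.

Behavioral feedback is known to cause oscillations \cite{zhou} and chaos \cite{goetz} in other epidemic models, and it can make a more transmissible disease die out \cite{plank}. Separately, stability is undecidable for saturated linear maps \cite{bbkt} and, by recent work, for polynomial vector fields \cite{korda,sll}. Reachability is undecidable for replicator dynamics \cite{afp}. These results do not cover the HOI-SIOS model, whose infection coefficients are nonnegative and whose nonlinearities are prescribed. An approximate embedding would not be enough to transfer them, since a small error can change the fate of an infinite trajectory. Moreover, eradication concerns every initial condition, including those far from the embedded system.

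We show that the gap left in \cite{source} cannot be closed, and we describe what takes the place of a threshold. Our contributions are the following.
\begin{enumerate}
\item We realize every rational polynomial flow near a compact set exactly, up to a change of time, in a network with $\Rm=0$. Every solution that does not approach the realized flow loses its infection (Theorem~\ref{thm:real}).
\item We show that every effectively closed subset of $[0,1]$ is the survival set of a family in which only one contact rate varies. The converse holds when $\Rm<1$ and either sign is allowed at a neutral opinion (Theorem~\ref{thm:main}). Hence global eradication is undecidable for a fixed number of communities (Corollary~\ref{cor:undec}).
\item We find an open set of parameters with $\Rm<1$ for which all equilibria are healthy, yet the infection persists from an open set of initial conditions (Corollary~\ref{cor:robust}).
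\end{enumerate}

Several earlier ideas enter the proof. Placing arbitrary dynamics on a simplex in a sign-constrained system is due to Smale \cite{smale}. Coding stacks by affine maps follows Moore \cite{moore}. Forcing a computation from every configuration goes back to Hooper \cite{hooper} and was applied to stability in \cite{bbkt}. For this step we use the minimal Turing machine of \cite{smart}, in the spirit of the embedding technique of that paper.

\textit{Notation:} We write $\od(x)=x/(1-x)$ for the odds of $x$, $\rho(\cdot)$ for the spectral radius, and $x\gg0$ for componentwise positivity. An orbit is \emph{complete} if it is defined for all $t\in\R$. For a function of time, $\|\cdot\|$ is the supremum over time and components. For $K\subset\R^p\times\R$, we set $K_\theta=\{\xi:(\xi,\theta)\in K\}$.

\section{Model Formulation}

\subsection{Coupled Dynamics}

Community $i\in\{1,\dots,n\}$ has infected fraction $x_i\in[0,1]$ and opinion $o_i\in[-\frac12,\frac12]$. Let $o_i'=o_i+\frac12$, and let $\sigma_i\in\{-1,1\}$ be the sign of $o_i$. The model of \cite{source} is
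\begin{subequations}\label{eq:model}
\begin{align}
\dot x_i={}&-[\gamma^{\min}+(\gamma_i-\gamma^{\min})o_i']x_i\nonumber\\
&+(1-x_i)\big[\tilde\beta_{i1}(Ax)_i+\tilde\beta_{i2}\,x^\top B_ix\big],\label{eq:x}\\
\dot o_i={}&x_i-\tfrac12-(1+d_i)o_i+\sigma_i\textstyle\sum_j\bar a_{ij}|o_j|,\label{eq:o}
\end{align}
\end{subequations}
where $\tilde\beta_{ik}=\beta_{ik}-(\beta_{ik}-\beta_k^{\min})o_i'$ and $d_i=\sum_j\bar a_{ij}$.

\begin{assumption}\label{ass}
We have $\gamma_i\ge\gamma^{\min}>0$ and $\beta_{ik}\ge\beta_k^{\min}\ge0$. The matrices $A$, $B_i$, and $[\bar a_{ij}]$ are nonnegative, and the last is symmetric.
\end{assumption}

These are the standing assumptions of \cite{source}, under which the state domain is positively invariant. The worst-case pairwise reproduction number is $\Rm=\rho(\operatorname{diag}(\beta_{i1})A)/\gamma^{\min}$.

\begin{remark}[Solution conventions]
Solutions are absolutely continuous and satisfy \eqref{eq:model} almost everywhere. In \cite{source}, $\sigma_i=1$ when $o_i=0$. The \emph{symmetric convention} allows either sign there. All our results hold under both conventions, except Theorem~\ref{thm:main}(ii), which is proved for the symmetric one.
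\end{remark}

\begin{definition}[Survival set]
A network has \emph{global eradication} if $x(t)\to0$ for every solution. In a \emph{one-rate family}, all parameters are fixed rationals except for one entry of $A$, which is an increasing affine function of $\theta\in[0,1]$ with rational coefficients. Its \emph{survival set} consists of the $\theta$ for which global eradication fails.
\end{definition}

\begin{definition}[Effectively closed set]
A set $C\subset[0,1]$ is \emph{effectively closed} if some algorithm lists rational open intervals whose union meets $[0,1]$ in exactly $[0,1]\setminus C$.
\end{definition}

\begin{lemma}[Small outbreaks]\label{lem:small}
If $\Rm<1$, there are a rational vector $\mathbf v\gg0$ and a rational $c>0$ such that $\mathbf v^\top x$ decays exponentially once it is below $c$. The same $\mathbf v,c$ work for nearby parameters and for smaller $A$.
\end{lemma}

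\begin{proof}
The Metzler matrix $G=\operatorname{diag}(\beta_{i1})A-\gamma^{\min}I$ is Hurwitz, so $\mathbf v^\top G\ll0$ for some rational $\mathbf v\gg0$. For all opinions, $\dot x\le Gx+O(|x|^2)$.
\end{proof}

\begin{lemma}[Opinion signs settle]\label{lem:sign}
If $\liminf x_i>\frac12$, then $\sigma_i$ is eventually constant almost everywhere. If $\liminf x_i>(1+d_i)/2$, that constant is $+1$.
\end{lemma}

\begin{proof}
For large $t$, we have $\dot o_i\ge-(1+d_i)o_i$ when $o_i>0$, so a positive opinion stays positive. Otherwise $o_i\le0$ for all large $t$. At almost every zero of $o_i$ we have $\dot o_i=0$, which forces $\sigma_i=-1$. Under the stronger hypothesis, $\dot o_i$ has a positive lower bound while $o_i\le0$.
\end{proof}

\subsection{The Networks Used Below}

We take $\gamma^{\min}=1$, $\gamma_i=1+\kappa_i$, and all $\beta$'s equal to $1$. Then
\begin{equation}\label{eq:node}
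\dot x_i=-(1+\kappa_io_i')x_i+(1-x_i)q_i(x).
\end{equation}
The \emph{input} $q_i$ may be any polynomial of degree at most two with nonnegative coefficients and no constant term. Unless stated otherwise, a community has $\kappa_i=0$ and no opinion edges, so its opinion affects nothing. We name communities by their infection variables. The magnitudes $w_i=|o_i|$ satisfy
\begin{equation}\label{eq:w}
\dot w_i=\sigma_i(x_i-\tfrac12)-w_i+\textstyle\sum_j\bar a_{ij}(w_j-w_i).
\end{equation}

We use two standard comparison facts about bounded complete solutions.
\begin{enumerate}[label=(C\arabic*)]
\item In \eqref{eq:node}, $\od(x_i)$ lies between the infimum and the supremum of $q_i/(1+\kappa_io_i')$.
\item If $\dot w=Gw+b(t)$ with $G$ Metzler and Hurwitz, then $-G^{-1}\inf b\le w\le-G^{-1}\sup b$.
\end{enumerate}
For \eqref{eq:w}, the matrix $-G^{-1}$ is stochastic. Forward solutions obey the same bounds asymptotically, and for all $t\ge0$ if they do so initially.

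\section{Realization of Polynomial Flows}\label{sec:real}

Fix a polynomial map $f:\R^p\times\R\to\R^p$ with rational coefficients, a compact set $K\subset\R^p\times[0,1]$, and an open set $U\supset K$ in $\R^{p+1}$. We build a network in three parts. A \emph{core} runs $\dot\xi=f(\xi,\theta)$. A \emph{reservoir} supplies the core with infection. A polarized \emph{opinion tree} watches the core and extinguishes the reservoir if the core leaves its prescribed region.

Choose a rational polynomial $P$ with $0\le P\le\frac12$ on $K$ and $P\ge2$ outside $U$. For instance, if $K$ lies in the ball of radius $R/2$ with $R$ rational, take $P=P_0^2+|\cdot|^2/R^2$. Here Weierstrass approximation supplies $P_0$ with $|P_0|\le\frac12$ on $K$ and $P_0\ge2$ outside $U$ in the ball of radius $2R$. Set
\[
N=\max\{\deg P,\ \deg f+3(p+2)\}.
\]
All constants chosen below are rational.

\subsection{The Core}

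In this subsection inputs may have constant terms. The reservoir will supply them later.

The state is held by \emph{carriers} $c_k=\varepsilon z_k/(p+2)$, $0\le k\le p+1$, where $\varepsilon$ is small. Let $Z$ be the mean of the $z_k$, and let $c_k'=\sum_{j\ne k}c_j$. Each carrier has two \emph{helpers} $y_k,\bar y_k$. There are also four \emph{regulators} $r_0,v_0,r_1,v_1$. We join $r_l$ to $v_l$ by an opinion edge of weight $\frac14$ and set $\kappa_{v_l}=\kappa_0>0$. The inputs are
\begin{equation}\label{eq:inputs}
\begin{aligned}
q_{c_k}&=c_k(\tfrac23v+\tfrac32y_k),\qquad q_{\bar y_k}=1-4\varepsilon+4c_k',\\
q_{y_k}&=\frac{(1-5\varepsilon)/2+3c_k+3c_k'\bar y_k}{1-2\varepsilon},\\
q_{r_0}&=2+Z,\qquad q_{r_1}=2+\ell\theta+z_{p+1},\\
q_{v_l}&=3+\tfrac94\kappa_0 .
\end{aligned}
\end{equation}
Here $v=v_0$ for $k\le p$ and $v=v_1$ for $k=p+1$. The scale $\ell>0$ is chosen later.

Each community is assigned a \emph{profile}, which is a function of $z$ near $\mathbf1$ on the plane $Z=1$. A carrier has profile $c_k$, a regulator has profile $\frac34$, and the helpers have
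\[
y_k=\frac{1+c_k}{3(1-c_k)},\qquad \bar y_k=\frac{1-4c_k}{2-4c_k}.
\]
Since $c_k'=\varepsilon-c_k$ on this plane, substitution shows that the input of each carrier and helper equals the odds of its profile.

Next we add communities that store monomials. Consider rational polynomials in the communities built so far whose coefficients are nonnegative, except possibly the constant term. Let $\mathcal L$ and $\mathcal Q$ be the sets of functions obtained by substituting the profiles into such polynomials of degree at most one and two, respectively. Since $Z=1$, we have $\pm z_k\in\mathcal L$. Moreover,
\begin{equation}\label{eq:prod}
\pm g_1,\pm g_2\in\mathcal L\ \Longrightarrow\ \pm g_1g_2\in\mathcal Q.
\end{equation}
Indeed, if $k_i$ is the constant term used for $g_i$, then $g_1g_2=(g_1-k_1)(g_2-k_2)+k_1g_2+k_2g_1-k_1k_2$.

Take the monomials $\psi(z)$ of degrees $2,\dots,N$ in order of degree. By induction and \eqref{eq:prod}, $\pm\psi\in\mathcal Q$. For a small $\nu=\nu_\psi>0$, add four \emph{storage} communities with profiles
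\[
y^\pm=\tfrac14\pm\nu\psi,\qquad \bar y^\pm=1-\frac{2}{3(1-y^\pm)},
\]
and inputs
\[
q_{y^\pm}=\tfrac14\pm3\nu\psi+3y^\mp\bar y^\pm,\qquad
q_{\bar y^\pm}=\tfrac18\mp\tfrac32\nu\psi .
\]
In the inputs, $\psi$ and $-\psi$ stand for their representations in $\mathcal Q$. For small $\nu$ the constant terms are positive. Again each input equals the odds of its profile. Now $\pm\psi\in\mathcal L$, which continues the induction.

At the end, every rational polynomial $g(z)$ of degree at most $N$ satisfies
\begin{equation}\label{eq:avail}
g\in\mathcal L,\qquad g\,\bar y^\pm\in\mathcal Q
\end{equation}
for every storage community $\bar y^\pm$. The second claim follows from the first, because the identity $\frac12\bar y^\pm+y^\mp\bar y^\pm+y^\pm=\frac13$ gives $-\bar y^\pm\in\mathcal Q$.

The \emph{core state} consists of all these infection levels and the four regulator opinions, whose signs we take to be positive. Let $W_\theta$ be the $p$-dimensional manifold on which $Z=1$, $z_{p+1}=1-\ell\theta$, every community equals its profile, and the regulator opinions equal $\frac14$. It consists of equilibria. We give it the coordinates
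\[
\xi_k=(z_k-1)/\ell,\qquad 1\le k\le p .
\]
Let $Y^*$ be the point of $W_0$ with $z=\mathbf1$.

\begin{lemma}[Normal stability]\label{lem:normal}
If $\kappa_0$, then $\varepsilon$, and then the $\nu_\psi$ are small enough, the core Jacobian at $Y^*$, $\theta=0$, has all but $p$ eigenvalues in the open left half-plane.
\end{lemma}

\begin{proof}
Storage communities do not feed back to earlier ones. Each $\bar y^\pm$ contributes a negative eigenvalue. As $\nu\to0$, the block of $(y^+,y^-)$ tends to the Hurwitz matrix with diagonal entries $-\frac43$ and off-diagonal entries $\frac14$.

In the variables $z_k$, the remaining equations depend smoothly on $\varepsilon$, so it suffices to treat $\varepsilon=0$. The helpers are then autonomous and stable. Use $z_1,\dots,z_p,z_{p+1},Z$ as carrier coordinates. The first $p$ do not enter the other linearized equations. What remains is block triangular, with one block for $z_{p+1},r_1,v_1$ and their two regulator opinions, and one for $Z,r_0,v_0$ and theirs. Each block has characteristic polynomial
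\[
\lambda\chi(\lambda)+\tfrac3{64}g\kappa_0,\qquad g\in\big\{\tfrac23,\ \tfrac23\tfrac{p+1}{p+2}\big\},
\]
where $\chi\to(\lambda+4)^2(\lambda+1)(\lambda+\frac32)$ as $\kappa_0\to0$. For small $\kappa_0>0$, the simple root at zero moves to the left and the others stay there.
\end{proof}

Fix these constants. We now set the equilibria in motion.

\begin{lemma}[Exact invariant manifold]\label{lem:core}
There is $\varrho>0$ with the following property. For $0<\ell\le\varrho$ and all sufficiently small $\mu>0$, the coefficients of the non-regulator inputs can be changed by $O(\mu)$, independently of $\theta$ and remaining rational and nonnegative, so that:
\begin{enumerate}
\item the core field is tangent to $W_\theta$, and on it $\dot\xi=(\mu\omega/\ell)f(\xi,\theta)$ for a function $\omega>0$;
\item the distance to $W_\theta$ decays at a uniform exponential rate while the core state is within $\varrho$ of $Y^*$ in the maximum norm.
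\end{enumerate}
In particular, a complete orbit within $\varrho$ of $Y^*$ lies in $W_\theta$.
\end{lemma}

\begin{proof}
Put $\omega=\prod_kz_k(1-c_k)(1-2c_k)$. For $1\le k\le p$, let
\[
F_k(z)=\omega\,f_k\big(\xi,(1-z_{p+1})/\ell\big),
\]
and set $F_{p+1}=0$ and $F_0=-\sum_{k\ge1}F_k$. We want $\dot z=\mu F$. A community with $\kappa_i=0$ follows a moving profile $X$ exactly when its input is $\od(X)+\dot X/(1-X)$. So we must add $\dot X/(1-X)$ to each input.

For a carrier, this term is $\mu c_kg$, where $g=F_k/(z_k(1-c_k))$ is a polynomial. Represent $g$ in $\mathcal L$ and multiply its constant term by $\frac43v$, which equals $1$ on $W_\theta$. For small $\mu$, the term $\frac23c_kv$ in \eqref{eq:inputs} absorbs the only coefficient that may be negative.

For $y_k$ and $\bar y_k$, the required terms are
\[
\frac{\dot c_k}{(1-c_k)(1-2c_k)}\quad\text{and}\quad\frac{-2\dot c_k}{1-2c_k}.
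\]
For $y^\pm$, the term is $(\dot\psi/\psi)(\frac18-\frac98\bar y^\pm)$, and for $\bar y^\pm$ it is the negative of this. By the choice of $\omega$, the two displayed terms and $\dot\psi/\psi$ are $\mu$ times polynomials of degree at most $N$. By \eqref{eq:avail}, all these corrections lie in $\mu\mathcal Q$. The positive constant terms of the inputs absorb their constants. This proves (i).

Let $e$ collect the core coordinates other than $z_1,\dots,z_p$, minus their values on $W_\theta$. By (i) and Hadamard's lemma, $\dot e=\mathcal Je$, where $\mathcal J$ is continuous in the state, in $\ell\theta$, and in the coefficients. At $Y^*$, with $\ell\theta=0$ and no corrections, the $p$ tangential eigenvalues vanish. Hence $\mathcal J$ is Hurwitz there by Lemma~\ref{lem:normal}. A quadratic Lyapunov function for this matrix works on a neighborhood, which proves (ii).
\end{proof}

We shrink $\varrho$ so that all non-regulator infection levels stay in a compact subset of $(0,\frac12)$ on this neighborhood.

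\subsection{The Opinion Tree and the Reservoir}

Let $J-1$ be the number of core communities, and let $a_j=4^{-j}$ for $1\le j\le J$. The tree has a \emph{hub} $h$ and $J$ pairs of \emph{legs}. A leg in pair $j$ consists of an \emph{inner} community, joined to the hub with weight $a_j$, and an \emph{outer} community, joined to the inner one with weight $1$. Write $H$ for the hub's value of $w$, and set
\[
H^*=\frac25\Big(1+\sum_j\frac{6a_j}{3+2a_j}\Big)^{-1},\qquad m_j=\frac{2a_jH^*}{3+2a_j}.
\]
We omit $j$ when discussing one pair. The \emph{nominal} infection levels of the hub, inner, and outer communities are $h^*=\frac9{10}$, $\frac12+b_1$, and $\frac12+b_2$, where
\[
b_1=(\tfrac52+a)m,\qquad b_2=2m .
\]

For a sign pattern $\sigma$ on the tree with positive hub, let $w^\sigma$ be the equilibrium of \eqref{eq:w} at the nominal levels. Call $\sigma$ \emph{balanced} if, in every pair, one leg has signs $(+,-)$ and the other has $(-,+)$.

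\begin{lemma}[Sign patterns]\label{lem:pattern}
If $w^\sigma\ge0$ and $\sigma$ is not balanced, then the hub entry of $w^\sigma$ exceeds $H^*$.
\end{lemma}

\begin{proof}
Let the hub entry be $tH^*$. The equations on a leg are
\[
(2+a)w_1-w_2=atH^*+\sigma_1b_1,\qquad 2w_2-w_1=\sigma_2b_2 .
\]
Their solution is $t(m,m/2)+D$, where $D$ is odd in the signs. For $(+,-)$ we have $D=(m,-m/2)$. For $(+,+)$ we have $D_1=m(7+2a)/(3+2a)\in(2m,\frac73m)$. The hub equation becomes
\begin{equation}\label{eq:hub}
\tfrac25(t-1)=\textstyle\sum_{\rm legs}aD_1 .
\end{equation}
If $t<1$, nonnegativity forces every leg to be $(+,+)$, contradicting \eqref{eq:hub}. If $t=1$, no leg is $(-,-)$. An unbalanced pair $j$ then contributes between $a_jm_j$ and $5a_jm_j$ in absolute value, and a balanced pair contributes zero. Since $a_{j+1}m_{j+1}<a_jm_j/13$, later pairs cannot cancel the first unbalanced one. This again contradicts \eqref{eq:hub}.
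\end{proof}

Let $2\Delta>0$ be the least excess in Lemma~\ref{lem:pattern}. Give the hub $\kappa_h=\kappa>0$, and define
\[
\Gamma(H)=1+\kappa(\tfrac12+H),\qquad
\od(h_1)=\frac{9\,\Gamma(H^*)}{\Gamma(H^*+\Delta)} .
\]
Then $h_1<h^*$. Set $h_c=(h_1+h^*)/2$. For a small $\tau>0$, let
\[
u^*=\tfrac12+\tau,\qquad \delta=\frac{4\tau^2}{(1-u^*)(h^*-2h_cu^*)} .
\]
The reservoir $u$ has input $(4-2\delta h_c)u^2+\delta uh$, so
\begin{equation}\label{eq:u}
\dot u=u\big[-(2u-1)^2+\delta(1-u)(h-2h_cu)\big].
\end{equation}
Put $\hat u=u/u^*$, and multiply all constant and linear terms of the core inputs by $\hat u$.

Each pair of legs receives a \emph{signal} $S_j(x)$. For $j<J$, it is the $j$th core infection level minus its value at $Y^*$. The signal $S_J$ is a representation in $\mathcal L$ of $P(\xi,(1-z_{p+1})/\ell)$. Given small $\alpha_j,\eta_j>0$, put
\[
s^*=\tfrac12+(1-\eta)b_1,\qquad \bar s^*=\tfrac12+(1-\eta)b_2 .
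\]
The two legs of a pair have identical inputs:
\begin{gather*}
q_{\rm inner}=\hat u\,[\od(s^*)+\alpha S(x)],\\
q_{\rm outer}=\hat u^2\od(\bar s^*),\qquad q_h=9\,\Gamma(H^*)\hat u .
\end{gather*}
We always require $\eta_j\le\tau^2$ and $\alpha_j|S_j|\le\tau^2$ on $[0,1]^n$.

This network satisfies Assumption~\ref{ass}. Every linear term is a multiple of $u$, and $q_u$ has none. Hence $A^2=0$ and $\Rm=0$. The parameter $\theta$ occurs only in the term $(2+\ell\theta)\hat u$ of $q_{r_1}$, so we have a one-rate family.

Below, $O(\cdot)$ constants depend only on the core and the tree, while $O_\kappa(\cdot)$ constants may also depend on $\kappa$. For example, $\delta=O_\kappa(\tau^2)$.

\begin{lemma}[Eradication or balance]\label{lem:balance}
Let $\kappa$, then $\tau$, and finally $\mu$ be small enough. Along any solution with $x\not\to0$, the regulator and hub opinions are eventually positive, and the tree has an eventually constant balanced pattern. On the $\omega$-limit set, $u=u^*$, $h=h^*$, and $H=H^*$.
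\end{lemma}

\begin{proof}
\emph{Step 1: the reservoir survives.} Order the communities as follows: $u$, the regulators, the $\bar y_k$, the $y_k$, the carriers, and then storage by degree, with $\bar y^\pm$ before $y^\pm$. Before the $O(\mu)$ corrections, every monomial of a core input has a factor that comes earlier in this order. Bounding the other factor by $1$ gives
\[
\dot x_{\rm core}\le-x_{\rm core}+Gx_{\rm core}+O(u),
\]
where $G\ge0$ tends to a strictly triangular matrix as $\mu\to0$. Thus $\rho(G)<1$ for small $\mu$. All tree inputs contain the factor $u$. Hence $u\to0$ would imply $x\to0$.

The bracket in \eqref{eq:u} is at most $\delta-(2u-1)^2$. Since $u\not\to0$, it follows that $\limsup|u-\frac12|\le\sqrt\delta/2=O_\kappa(\tau)$.

\emph{Step 2: the signs are balanced.} By (C1), the tree infections are eventually within $O(\kappa)+O_\kappa(\tau)$ of their nominal levels, and the regulator infections have lower limit above $\frac58$. The hub has weighted degree less than $\frac23$. By Lemma~\ref{lem:sign}, all these signs settle, and those of the hub and regulators are positive.

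The solution therefore eventually solves a smooth system with frozen signs. Its $\omega$-limit set consists of complete orbits of that system with $w\ge0$. We call these \emph{limit orbits}. On them, (C2) gives $\|w-w^\sigma\|=O(\kappa)+O_\kappa(\tau)$ on the tree. There are finitely many patterns, so $w^\sigma\ge0$.

If $\sigma$ were unbalanced, Lemma~\ref{lem:pattern} would give $H\ge H^*+\Delta$. Then (C1) would give $h\le h_1+O_\kappa(\tau)$. By \eqref{eq:u}, $\dot u$ would have a negative upper bound, which is impossible.

\emph{Step 3: the signals cancel at the hub.} Corresponding communities in the two legs of a pair have the same input, so the difference of their infection levels decays exponentially. On a limit orbit they have common levels $s$ and $\bar s$. Write $w=M+D$ on the $(+,-)$ leg and $w=M-D$ on the other. Then \eqref{eq:w} gives
\begin{align}
&\begin{aligned}
\dot H&=h-\tfrac12-H+\textstyle\sum_j2a_j(M_{1,j}-H),\\
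\dot M_1&=aH-(2+a)M_1+M_2,\\
\dot M_2&=M_1-2M_2,
\end{aligned}\label{eq:M}\\
&\begin{aligned}
\dot D_1&=(s-\tfrac12)-(2+a)D_1+D_2,\\
\dot D_2&=-(\bar s-\tfrac12)+D_1-2D_2 .
\end{aligned}\label{eq:D}
\end{align}
The signals do not occur in \eqref{eq:M}. For $h=h^*$, its equilibrium is $H=H^*$, $M=(m,m/2)$.

By (C2), $\|H-H^*\|\le\|h-h^*\|$. By (C1), $\od(h)$ lies between the extremes of
\begin{equation}\label{eq:hodds}
9\hat u\,\Gamma(H^*)/\Gamma(H).
\end{equation}
So $\|h-h^*\|=O(\|u-u^*\|+\kappa\|H-H^*\|)$. For small $\kappa$, both $\|h-h^*\|$ and $\|H-H^*\|$ are therefore $O(\|u-u^*\|)$. With $u^-=\frac12-\tau$, equation \eqref{eq:u} becomes
\begin{equation}\label{eq:ured}
\dot u/u=-4(u-u^*)(u-u^-)+O(\delta\|u-u^*\|).
\end{equation}
The error is $O_\kappa(\tau^3)$. Outside $O_\kappa(\tau^2)$-neighborhoods of $u^*$ and $u^-$, the first term determines the sign of $\dot u$. Hence a limit orbit either stays in the neighborhood of $u^*$ for all time, or stays in that of $u^-$ for all sufficiently negative times.

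\emph{Step 4: only $u^*$ is possible.} In the second case, the $\alpha$-limit set contains a limit orbit with $\hat u=1-4\tau+O_\kappa(\tau^2)$ at all times. On it, $\Gamma(H^*)/\Gamma(H)=1+O(\kappa\tau)$, so \eqref{eq:hodds} is below $9$. Thus $h\le h^*$, and (C2) gives $M_1\le m$. On the other hand, (C1) gives
\begin{align*}
s-\tfrac12&=b_1-4\tau(\tfrac14-b_1^2)+O_\kappa(\tau^2),\\
\bar s-\tfrac12&=b_2-8\tau(\tfrac14-b_2^2)+O_\kappa(\tau^2).
\end{align*}
Applying (C2) to \eqref{eq:D}, and using $b_1>b_2$, we get
\[
D_1=m+\frac{8\tau(b_1^2-b_2^2)}{3+2a}+O_\kappa(\tau^2)>m .
\]
This contradicts $M_1-D_1\ge0$.

In the first case $u-u^-\ge\tau$, and \eqref{eq:ured} gives $\|u-u^*\|\le O_\kappa(\tau)\|u-u^*\|$. Hence $u\equiv u^*$, and then $h\equiv h^*$ and $H\equiv H^*$.
\end{proof}

On limit orbits we now have $M=(m,m/2)$ and $\bar s=\bar s^*$. With $E=D-(1-\eta)(m,-m/2)$, each pair obeys
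\begin{equation}\label{eq:E}
\begin{aligned}
\dot s&=-s+(1-s)[\od(s^*)+\alpha S(t)],\\
\dot E_1&=s-s^*-(2+a)E_1+E_2,\\
\dot E_2&=E_1-2E_2 .
\end{aligned}
\end{equation}
At its two negative communities, the condition $w\ge0$ reads
\begin{equation}\label{eq:window}
E_1\le\eta m,\qquad E_2\ge-\eta m/2 .
\end{equation}
These two inequalities confine the signal from both sides.

\begin{lemma}[Signal windows]\label{lem:window}
Consider bounded complete solutions of \eqref{eq:E} with $\alpha\|S\|\le\tau^2$.
\begin{enumerate}
\item Fix $\alpha$ and $L$. If $\eta$ is small enough and $S$ is $L$-Lipschitz, then \eqref{eq:window} implies $\|S\|\le\varrho$.
\item Let $\alpha=\eta aH^*/(1-s^*)^2$ with $\eta$ small. If $S$ has a small enough Lipschitz constant, then \eqref{eq:window} implies $S<2$. Also, $\|S\|\le\frac12$ implies $\|s-s^*\|<\eta aH^*$.
\item If $\|s-s^*\|<\eta aH^*$, then $\|E_1\|<\eta m$ and $\|E_2\|<\eta m/2$.
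\end{enumerate}
The last two implications also hold for forward solutions starting at $s=s^*$, $E=0$.
\end{lemma}

\begin{proof}
(i) Otherwise, translate time and apply the Arzel\`a--Ascoli theorem as $\eta\to0$. This yields a solution with $|S(0)|\ge\varrho$ and $E_1\le0\le E_2$. But
\[
E_2(t)=\int_{-\infty}^te^{-2(t-t')}E_1(t')\,dt' ,
\]
so $E\equiv0$. Then $s\equiv s^*$ and $S\equiv0$, a contradiction.

(iii) The equilibrium response to a constant $s$ is
\begin{equation}\label{eq:static}
E=\frac{s-s^*}{aH^*}\,(m,m/2).
\end{equation}
The claim follows from (C2).

(ii) For a fixed constant signal $S$, we have $s-s^*=(S+o(1))\eta aH^*$ as $\eta\to0$, and $s$ increases with $S$. With (C1), this proves the second claim. If the first failed for Lipschitz constants tending to zero, a limit would give a constant signal $S\ge2$ satisfying \eqref{eq:window}. This contradicts \eqref{eq:static}.
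\end{proof}

\subsection{The Realization Theorem}

\begin{theorem}[Exact realization]\label{thm:real}
Let $f$, $K$, and $U$ be as at the start of this section. There is a one-rate family with $\Rm=0$ such that, for every $\theta\in[0,1]$:
\begin{enumerate}
\item If some solution has $x\not\to0$, then $f(\cdot,\theta)$ has a complete orbit in $U_\theta$. If that solution is an equilibrium, then $f(\cdot,\theta)$ has a zero in $U_\theta$.
\item Every forward orbit of $f(\cdot,\theta)$ in $K_\theta$ is traced, up to a change of time, by the affine coordinates $\xi(x)$ of a solution with $\inf_{t\ge0} x_i(t)>0$ for all $i$.
\item Every compact asymptotically stable invariant set of $f(\cdot,\theta)$ in $K_\theta$ is the image under $\xi$ of a compact asymptotically stable invariant set of \eqref{eq:model}, on which $x\gg0$ and no opinion vanishes.
\end{enumerate}
\end{theorem}

\begin{proof}
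The uncorrected core, $\varrho$, and the tree depend only on $p$ and $N$. Let $L$ bound the speeds of the core infections whenever $\ell$ and the correction coefficients are at most $1$. Choose the remaining constants in the following order.
\begin{enumerate}[label=\arabic*)]
\item Choose $\kappa$ and $\tau$ by Lemma~\ref{lem:balance}.
\item For $j<J$, set $\alpha_j=\tau^2$ and choose $\eta_j$ by Lemma~\ref{lem:window}(i).
\item Choose $\ell$ so small that every point of $W_\theta$ with $(\xi,\theta)\in K$ is within $\varrho/2$ of $Y^*$ and has $\alpha_j|S_j|\le\eta_ja_jH^*/2$ for $j<J$.
\item Choose $\eta_J$ and $\alpha_J$ by Lemma~\ref{lem:window}(ii), small enough that $\alpha_J|S_J|\le\tau^2$ on $[0,1]^n$.
\item Choose $\mu$ small enough for Lemmas~\ref{lem:core} and~\ref{lem:balance}. Require also that $S_J$ vary slowly enough for Lemma~\ref{lem:window}(ii) along orbits in $W_\theta$ within $\varrho$ of $Y^*$.
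\end{enumerate}

(i) Take a limit orbit. By Lemma~\ref{lem:balance}, it has $\hat u=1$ and satisfies \eqref{eq:window}. By Lemma~\ref{lem:window}(i), the core infections stay within $\varrho$ of their values at $Y^*$. By (C2), so do the regulator opinions. Lemma~\ref{lem:core} puts the core orbit in $W_\theta$, where it follows $f$ and $S_J=P(\xi,\theta)$. Lemma~\ref{lem:window}(ii) gives $P<2$, so $\xi$ stays in $U_\theta$. An equilibrium is its own limit orbit.

(ii) Freeze a balanced pattern. Start the core on $W_\theta$, with
\[
(u,h,H,M)=\big(u^*,h^*,H^*,(m,m/2)\big),
\]
and with $s=s^*$, $\bar s=\bar s^*$, $E=0$ in every pair. The displayed variables remain constant, and the core follows the given orbit. For $j<J$, (C1) gives $\|s-s^*\|\le\alpha\|S\|<\eta aH^*$. For $j=J$, Lemma~\ref{lem:window}(ii) gives the same conclusion. By Lemma~\ref{lem:window}(iii), $w$ stays positive on the tree. The frozen signs are thus the true signs, and we have a solution of \eqref{eq:model}.

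(iii) With frozen signs, the system is a cascade. First, the infection differences between paired legs decay exponentially. They are the only input to $(u,h,H,M)$. At its equilibrium, the Jacobian of this subsystem has negative diagonal and is strictly row diagonally dominant in the variables $(u,h,H/2,M/2)$. Indeed, the $u$-row has diagonal entry $-4\tau+O_\kappa(\tau^2)$ and off-diagonal entry $O_\kappa(\tau^2)$. The $h$-row has diagonal entry at most $-10$ and off-diagonal absolute sum at most $2+O(\kappa)$. The other rows are read from \eqref{eq:M}.

Thus $\hat u-1$ decays exponentially from small initial deviations, and by Lemma~\ref{lem:core} so does the distance to $W_\theta$. The equation for $\xi$ is then a time change of $f$ with a small, decaying perturbation. A converse Lyapunov function for the given set yields asymptotic stability in all these variables.

The remaining variables are the leg infections, $D$, and the opinions of communities without opinion edges. They are uniformly contracting filters of the former ones. Hence the bounded complete solutions over the given set form a compact asymptotically stable set. As in (ii), $w>0$ on the tree there, so the frozen system agrees with \eqref{eq:model} nearby. The opinions of communities without opinion edges do not vanish, because their infection levels stay on one side of $\frac12$.
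\end{proof}

\begin{corollary}[Persistence without endemic equilibria]\label{cor:robust}
For some $n$, there is a nonempty open set of parameters with $\Rm<1$ for which every equilibrium has $x=0$, while $\liminf x_i>0$ for all $i$ on a nonempty open set of initial conditions. It includes networks with complete contact and opinion graphs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:real} to $f=(1-|\xi|^2)\xi+(-\xi_2,\xi_1)$, with $K_\theta$ the unit circle and $U=\{\xi\ne0\}$, and fix $\theta$. Near the attractor in (iii), the field is smooth and depends continuously on all parameters. A trapping neighborhood therefore persists under perturbation.

Suppose that arbitrarily close parameters had equilibria with $x\ne0$. A subsequence with a fixed sign pattern would converge to an equilibrium of our network under the symmetric convention. By Lemma~\ref{lem:small}, the limit has $x\ne0$, contradicting (i). Finally, every relative neighborhood of our parameters contains interior points of the parameter set.
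\end{proof}

\section{Survival Sets and Undecidability}\label{sec:undec}

It remains to find a flow to which Theorem~\ref{thm:real} can be applied. We first build a machine that tests $\theta$ from every initial configuration, and then convert it into a polynomial flow.

\subsection{A Machine That Tests the Contact Rate}

A \emph{stack system} is a finite directed multigraph with finitely many stacks and one real counter. Each edge carries at most one instruction: push a specified symbol on a stack, pop a specified symbol, or add $\pm\theta$ or $\pm1$ to the counter. A \emph{run} is a path, together with an initial counter value and initial infinite stack contents, along which every pop finds its symbol. A run may start at any vertex.

We use the following theorem of Cassaigne, Ollinger, and Torres-Avil\'es \cite{smart}; see also \cite[Sec.~1.3.1]{cs}. There is a reversible Turing machine, SMART, with alphabet $\{0,1,2\}$ and no halting configuration, whose moving-tape dynamics is minimal. That is, from every configuration it reaches every state together with every finite tape pattern around the head.

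\begin{lemma}[Testing from every configuration]\label{lem:stack}
For each effectively closed $C\subset[0,1]$ there is a stack system with binary stacks such that:
\begin{enumerate}
\item if $\theta\in C$, some infinite run keeps the counter in $[0,2]$;
\item if $\theta\in[0,1]\setminus C$, no infinite run keeps the counter in $[-5,5]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Larger alphabets can be coded by binary blocks of equal length, so we allow them. We first define a system $\mathsf M$ with a start vertex. It begins by pushing a marker on each of its stacks, and never looks below these markers. In round $k=1,2,\dots$, it may subtract $1$ from the counter, and then it adds $\theta$. Let $j$ be the number of subtractions so far. Using its stacks, $\mathsf M$ runs the listing algorithm of $C$ for $k$ steps. It stops if a listed interval contains
\[
I=[(j-10)/k,\ (j+10)/k].
\]

As long as the counter stays in $[-5,5]$, we have $\theta\in I$. So if $\theta\notin C$, all such runs from the start vertex have length less than some $T$. If $\theta\in C$, subtract exactly when the counter is at least $1$. From any value in $[0,2]$, this rule gives an infinite run that stays in $[0,2]$.

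Add to $\mathsf M$ a \emph{reset} edge, with no instruction, from each vertex to the start vertex. Simulate SMART on two further stacks, the \emph{left} one holding the tape strictly to the left of the head. Add a \emph{history} stack, and couple the systems as follows.
\begin{itemize}
\item When $0$ is pushed on the left stack, $\mathsf M$ takes a reset edge. When $1$ or $2$ is pushed, $\mathsf M$ takes an original edge. The name of the edge is pushed on the history stack.
\item When the left stack is popped, the name of an edge ending at the current vertex of $\mathsf M$ is popped from the history stack. Then $\mathsf M$ traverses that edge backward, executing the inverse instruction.
\end{itemize}

For (i), put $\mathsf M$ at its start vertex with counter $0$, and fill the history stack with the reset loop at that vertex. Follow the rule above on forward steps. A backward step either changes nothing or restores an earlier configuration of $\mathsf M$. So the run continues forever with the counter in $[0,2]$.

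For (ii), we claim that every SMART run has a time interval whose net effect on the left stack is to push $01^T$, and during which that stack never falls below its height at the start of the interval. Start first on the all-zero tape. By minimality, $101^T$ eventually appears immediately to the left of the head. Its first symbol was pushed during the run, and the interval following that push has the required property. Only finitely many cells have been inspected, so the same happens from an open set of configurations. By minimality, every run enters this set. This proves the claim.

After finitely many edges, any infinite run of the coupled system simulates a SMART run. During the interval just found, matched forward and backward steps of $\mathsf M$ cancel. What remains is a reset followed by a run of $\mathsf M$ of length $T$. Its counter values all occur in the coupled run, so they cannot all lie in $[-5,5]$.
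\end{proof}

\subsection{From Stack Systems to Polynomial Flows}

Stack operations must be executed without error. We obtain them as monodromy maps, which do not change when the driving path is perturbed.

\begin{lemma}[Polynomial simulation]\label{lem:flow}
For each effectively closed $C\subset[0,1]$ there are $f$, $K$, and $U$ as in Section~\ref{sec:real} with the following properties. For $\theta\in C$, the field $f(\cdot,\theta)$ has a forward orbit in $K_\theta$. For $\theta\in[0,1]\setminus C$, it has no complete orbit in $U_\theta$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the edge set of the system in Lemma~\ref{lem:stack}.

\emph{Step 1: a flow that produces all edge sequences.} Suspend a horseshoe with $|\mathcal E|$ branches, embed the mapping torus in a Euclidean space, and extend the field so that it contracts the normal directions. This gives a locally maximal hyperbolic set. Such a set is structurally stable \cite{fh}: it has a bounded open neighborhood $U_0$ such that, for every $C^1$-close field, the complete orbits in $U_0$ form a compact set orbit equivalent to it. Choose a rational polynomial field $V$ that is $C^1$-close on $\overline{U_0}$, and call its set $\Lambda$. Then $\Lambda$ has a cross-section $\Sigma\cong\mathcal E^{\mathbb Z}$ whose return map is the shift.

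\emph{Step 2: exact instructions.} On $\mathbb C\setminus\{0,1\}$, consider
\begin{equation}\label{eq:mono}
\zeta(\zeta-1)\frac{d\phi}{d\zeta}=\ii(2\zeta-1)\phi+1 .
\end{equation}
The homogeneous solutions are multiples of $(\zeta(\zeta-1))^{\ii}$. Hence continuation counterclockwise around the circle $|\zeta-b|=\frac12$, for $b\in\{0,1\}$, acts on $\phi(\frac12)$ by an affine map $g_b$ of ratio $\lambda=e^{-2\pi}$.

The power series solution at $0$ has coefficients $\phi_0=-\ii$ and $(k-\ii)\phi_k=(k-1-2\ii)\phi_{k-1}$. Its radius of convergence is exactly $1$, so it is singular at $1$. The solution $-\phi(1-\zeta)$ is holomorphic at $1$. These two distinct solutions are the fixed points of $g_0$ and $g_1$. After an affine normalization,
\[
g_b(\phi)=b+\lambda(\phi-b).
\]
Code the stack $b_1b_2\cdots$ by $(1-\lambda)\sum_kb_k\lambda^{k-1}\in[0,1]$. Then $g_b$ pushes $b$, and the reversed circle pops it. For the counter, use the real equation
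\begin{equation}\label{eq:counter}
d\phi=\theta\,d\arg\zeta+d\arg(\zeta-1).
\end{equation}
The two circles add $\theta$ and $1$ to the normalized value $\phi/2\pi$.

\emph{Step 3: coupling.} Call the stacks and the counter \emph{registers}. For each register $k$, define a continuous map $\zeta_k:\Lambda\to\mathbb C$ equal to $\frac12$ on $\Sigma$. Between returns, it traverses the circle for the current edge's instruction on that register, or stays constant if there is none. Replace $\zeta_k$ by a polynomial over $\mathbb Q(\ii)$ within $\frac14$ of it on $\Lambda$. Shrink $U_0$ so that each $\zeta_k$ is bounded away from $0$ and $1$ there.

Adjoin to $V$ one variable per register, governed by \eqref{eq:mono} or \eqref{eq:counter} along the path $\zeta_k$. Multiplying the whole field by $\prod_k|\zeta_k(\zeta_k-1)|^2$ and taking real coordinates gives a rational polynomial field $f$.

Over $\Sigma$, define the \emph{reading} of a register by continuing its value along the segment from $\zeta_k$ to $\frac12$ and normalizing. Readings are continuous. By homotopy invariance of continuation, each return changes them by exactly the instruction of the current edge.

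\emph{Step 4: the sets $K$ and $U$.} Call a point over $\Sigma$ \emph{good} if $\theta\in[0,1]$, its current edge ends where the next begins, its stack readings lie in $[0,1]$, and its counter reading lies in $[0,2]$. Call it \emph{bad} if those two edges do not match, some stack reading has modulus at least $2$, or the counter reading has modulus at least $5$. Let $K$ be the union of the orbit segments from a good point to a good first return. Let $U$ be the set of points over $U_0$ that are not bad. Then $K$ is compact, $U$ is open, and $K\subset U$.

For $\theta\in C$, Lemma~\ref{lem:stack}(i) gives a forward orbit in $K_\theta$. Conversely, a complete orbit in $U_\theta$ lies over $\Lambda$ and determines an infinite path with counter in $[-5,5]$. Suppose some pop on this path is matched with a push of the other symbol, and take the first such pop. The intervening operations on that stack cancel. Its reading therefore changes by $g_{1-b}^{-1}g_b$, a translation of length $(1-\lambda)/\lambda>4$. This is impossible in $U$. So all matched pops are correct, and the unmatched ones specify initial stack contents. The path is thus a run, and Lemma~\ref{lem:stack}(ii) gives $\theta\in C$.
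\end{proof}

\subsection{Characterization of Survival Sets}

\begin{theorem}[Survival sets]\label{thm:main}
Consider system \eqref{eq:model} under Assumption~\ref{ass}.
\begin{enumerate}
\item Every effectively closed $C\subset[0,1]$ is the survival set of a one-rate family with $\Rm=0$. For $\theta\in C$, some solution keeps every infection level bounded away from zero.
\item Under the symmetric convention, every one-rate family with $\Rm<1$ for all $\theta$ has an effectively closed survival set.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:flow} and Theorem~\ref{thm:real}.

For (ii), apply Lemma~\ref{lem:small} at $\theta=1$. For any $\theta$, a solution has $x\not\to0$ exactly when $\mathbf v^\top x(t)\ge c$ for all rational $t\ge0$. All solutions are $L$-Lipschitz for one rational $L$. Put
\[
G_i=x_i-\tfrac12-(1+d_i)o_i,\qquad R_i=\textstyle\sum_j\bar a_{ij}|o_j| .
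\]
We claim that an $L$-Lipschitz path in the state domain is a solution if and only if, on each rational interval $I=[t_1,t_2]$, it satisfies the integral form of \eqref{eq:x} and, for all $i$,
\begin{gather}
o_i(t_2)^2-o_i(t_1)^2=2\int_I(o_iG_i+|o_i|R_i)\,dt,\label{eq:c1}\\
2\max_I|o_i|\ge(t_2-t_1)\min_I\big||G_i|-R_i\big| .\label{eq:c2}
\end{gather}

A solution clearly satisfies \eqref{eq:c1}. Suppose the minimum in \eqref{eq:c2} is positive. If $|G_i|>R_i$ on $I$, then $o_i$ is monotone with speed at least that minimum. If $|G_i|<R_i$, the same holds for $|o_i|$. This proves \eqref{eq:c2}.

Conversely, \eqref{eq:c1} gives \eqref{eq:o} wherever $o_i\ne0$. On an interval where $|G_i|\ne R_i$, we then have $\dot o_i\ne0$ off the zeros of $o_i$. By Rolle's theorem, these zeros form a connected set, and by \eqref{eq:c2} it has at most one point. Thus, at almost every zero of $o_i$, we have $|G_i|=R_i$ and $\dot o_i=0$. Equation \eqref{eq:o} holds there for one choice of sign. This proves the claim.

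The pairs consisting of $\theta$ and a surviving solution are therefore defined by a computable sequence of closed conditions. These conditions live on the compact product of $[0,1]$ with the space of $L$-Lipschitz paths, under locally uniform convergence. Each is given by a computable functional with a computable modulus of continuity. If a closed rational interval misses the survival set, compactness gives finitely many conditions of which every pair over that interval violates one by a uniform margin. A search over finite nets of parameters and polygonal paths eventually certifies this. Hence we can list all closed rational intervals that miss the survival set. That set is compact, so their interiors cover its complement.
\end{proof}

\begin{corollary}[Undecidability]\label{cor:undec}
There is a single one-rate family with $\Rm=0$ for which no algorithm, given a rational $\theta$, decides global eradication. For its number of communities, the set of parameters giving global eradication is not semialgebraic, and is not definable in any o-minimal expansion of the real field.
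\end{corollary}

\begin{proof}
Let $C$ consist of $0$ and the numbers $1/k$ for which the $k$th Turing machine never halts. It is effectively closed. In the family of Theorem~\ref{thm:main}(i), global eradication holds at $1/k$ exactly when machine $k$ halts. Moreover, $C$ has infinitely many connected components, whereas a subset of a line definable in an o-minimal structure has finitely many.
\end{proof}

In particular, for this number of communities no exact eradication criterion can be built from finitely many spectral radii, polynomial inequalities, and optimizations over semialgebraic sets.

\begin{remark}[Both mechanisms are needed]
Consider a one-rate family with $\Rm<1$. Without higher-order terms, its survival set is empty by \cite[Thm.~1]{source}. If instead the rates do not depend on opinions, then \eqref{eq:x} is cooperative, and the solution starting at $x=\mathbf1$ decreases to the largest equilibrium. Survival is then equivalent to the existence of a nonzero equilibrium. By comparison, Lemma~\ref{lem:small}, and quantifier elimination, the survival set is empty or an interval $[\theta_c,1]$ with $\theta_c$ algebraic.
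\end{remark}

\section{Examples}

The networks above are too large for useful simulation, so we illustrate Theorem~\ref{thm:main} by three choices of $C$.

For $C=[0,\frac12]$, the infection can survive at low values of the contact rate and is globally eradicated at high values. The usual threshold is reversed.

If $C$ is the middle-thirds Cantor set, then eradication and survival alternate infinitely often as the rate increases. Every rate that permits survival is a limit of rates that do not.

Finally, enumerate the rationals, and remove from $[0,1]$ an open interval of length $2^{-k}/100$ centered at the $k$th one. The resulting family has global eradication for every rational $\theta$. Yet its survival set has Lebesgue measure at least $0.99$.

\section{Conclusion}

We showed that combining higher-order transmission with signed opinions makes global eradication undecidable, even when $\Rm=0$. Along one contact rate, every effectively closed survival set occurs. For $\Rm<1$ and the symmetric convention, these are the only ones. Any algorithmically checkable sufficient condition for eradication must therefore miss some networks.

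The undecidability proof uses exact relations among the coefficients, and its surviving solutions need not fill an open set. The persistence in Corollary~\ref{cor:robust}, by contrast, is stable under changes of both the parameters and the initial condition. It remains open whether eradication is decidable when the contact matrix is symmetric and irreducible and the opinion graph is connected, and how few communities suffice for undecidability.

\end{document}
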